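# Distributed Coding Rate Reduction under Label Skew: An Exact Solution for Two Labels per Node and Undecidability for Three

Claude

*Autonomous unpublished manuscript*

**Abstract—** In distributed maximal coding rate reduction (MCR²), nodes maximize their local rate reductions while agreeing on the covariance of each class. Existing guarantees assume equal label proportions across nodes or clusters, which makes the problem equivalent to the centralized one. We remove this assumption and prove a dichotomy. When each node holds two labels in equal amounts, we solve the problem exactly at high precision, for every pattern of label pairs. The optimal value is that of a convex program, each class fills half of the feature space, and classes that share a node are isoclinic. Coming within $\delta$ of this value takes embedding dimension $2^{\Theta(1/\delta)}$ in the worst case. With three or more labels per node, no algorithm approximates the optimal value within a fixed constant, and no computable bound on the necessary dimension exists. This remains true under arbitrarily small label skew. The main tool is a dimension-free log-determinant inequality with a stability term.

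**Index Terms—** Distributed learning, maximal coding rate reduction, label skew, isoclinic subspaces, undecidability.

## I. Introduction

Distributed representation learning asks nodes with separate datasets to build one feature space. Tian, Ben Issaid and Bennis [1] do this without sharing model parameters. Each node maximizes its own coding rate reduction, subject to consensus on the class covariances. For equal label proportions, and with bounds on the class ranks, they prove that the optimal classes are mutually orthogonal. For skewed labels they group the nodes into clusters and assume equal proportions among the clusters.

Both guarantees work by recovering the centralized objective. They do not say what the distributed objective asks for when the proportions differ, or how large the embedding must then be. We study these two questions without rank bounds, which the algorithms of [1] do not enforce.

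### A. Related Works

**Coding rate reduction.** Yu et al. [2] introduced MCR² and characterized its rank-constrained maximizers. Wang et al. analyzed the global landscape of a regularized version [3], and local error bounds are studied in [4]. Cerviño et al. [5] apply federated averaging to local MCR² losses, but their geometric theorem concerns the pooled objective. In all these works the optimal classes are orthogonal.

**Optimal arrangements.** Neural collapse places class means at the vertices of a regular simplex [6]. Our maximizers include a matrix analogue of this simplex, the half-dimensional equi-isoclinic tight fusion frames. Their existence was settled by Lemmens and Seidel [7] and revisited by Fickus et al. [8]. In those packing problems the subspace dimension is prescribed. Here the ranks and spectra are free.

**Noncommutative cut problems.** Tsirelson's Clifford construction [9] solves the operator version of Max-Cut. Ostrev and Vidick [10] give exponential upper and lower bounds on the dimension of near-optimal solutions to related problems. The operator version of Max-3-Cut is undecidable even with a constant gap [11], [12], by MIP\* = RE [13]. The contrast between two and three parts is discussed in [14]. We use Tsirelson's construction and this undecidability theorem. Our task is to show that a log-determinant objective over arbitrary covariances forces these structures, uniformly in the dimension.

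### B. Contribution

- We determine the optimal value and all representations attaining it for two labels per node at high precision (Theorem 1). This models the two-shard benchmark of [15].
- We determine the worst-case embedding dimension in that case, up to a constant in the exponent (Theorem 2).
- We prove that with three or more labels per node, neither the value nor a sufficient dimension is computable (Theorem 3). The clustered formulation of [1] inherits this once its equal-proportion assumption is relaxed by any positive amount (Corollary 2).

Section II gives the model. Sections III and IV give the inequalities for a single node, and Section V states the theorems. Section VI has examples and Section VII concludes. The main proofs are in the Appendix.

## II. Preliminary

### A. System Model

There are $N$ nodes and $K$ labels. Node $i$ holds $m_{i,k}$ samples of class $k$, with features $Z_{i,k}\in\mathbb R^{d\times m_{i,k}}$, and $Z_i$ collects all its features. Put
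$$m_i=\sum_k m_{i,k},\qquad m=\sum_i m_i,\qquad w_i=m_i/m,\qquad \pi_{i,k}=m_{i,k}/m_i .$$
We call $(w,\pi)$ the *label distribution*. It is a *$q$-label distribution* if each node holds exactly $q$ labels, in equal amounts.

We write $\tau=\frac1d\operatorname{tr}$, $\|U\|_2^2=\tau(U^TU)$ and $\|U\|_1=\tau|U|$. Projections are orthogonal. A *partition* is a family of projections with sum $I$. Logarithms are natural.

### B. Maximal Coding Rate Reduction

At precision $\epsilon$, problem (6) of [1] maximizes
$$\sum_i\Big[\frac{m_i}{2m}\log\det\Big(I+\frac{d\,Z_iZ_i^T}{m_i\epsilon^2}\Big)-\sum_{k:\,m_{i,k}>0}\frac{m_{i,k}}{2m}\log\det\Big(I+\frac{d\,Z_{i,k}Z_{i,k}^T}{m_{i,k}\epsilon^2}\Big)\Big].\tag{1}$$
The constraints are that $\|Z_{i,k}\|_F^2=m_{i,k}$ and that $X_k=d\,Z_{i,k}Z_{i,k}^T/m_{i,k}$ is the same at all nodes holding class $k$. With $a=\epsilon^{-2}$, (1) equals $\frac d2\mathcal F(X)$, where
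$$\mathcal F=\sum_i w_i\mathcal F_i,\qquad \mathcal F_i(X)=\tau\log\Big(I+a\sum_k\pi_{i,k}X_k\Big)-\sum_k\pi_{i,k}\,\tau\log(I+aX_k).\tag{2}$$

As in the optimality results of [1]–[3], features are free variables. We hold $(w,\pi)$ fixed and take every nonzero $m_{i,k}$ to be at least $d$. The feasible set is then exactly
$$X_k\succeq0,\qquad \tau X_k=1\qquad(1\le k\le K).$$
By the Schur–Horn theorem, this is also the feasible set if every feature must have unit norm. Let $V_d$ be the maximum of $\mathcal F$ in dimension $d$, and let $V=\sup_dV_d$.

## III. Global Representations for Two Labels per Node

For a 2-label distribution, let $w_{kl}$ be the total weight of the nodes holding $\{k,l\}$. Pairs with $w_{kl}>0$ are called *edges*. Then $\mathcal F(X)=\sum_{k<l}w_{kl}S(X_k,X_l)$, where
$$S(X,Y)=\tau\log\big(I+\tfrac a2(X+Y)\big)-\tfrac12\tau\log(I+aX)-\tfrac12\tau\log(I+aY).$$
This is the normalized S-divergence [16] of $I+aX$ and $I+aY$. Define
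$$c=\sqrt{1+2a},\qquad b=c^2/a^2=\epsilon^2(2+\epsilon^2),\qquad \varphi(s)=\tfrac12\log(1+s/b).$$
We compare $V$ with a convex program over $K\times K$ correlation matrices:
$$\Phi=\max_{C\succeq0,\ C_{kk}=1}\ \sum_{k<l}w_{kl}\,\varphi\Big(\frac{1-C_{kl}}2\Big).\tag{3}$$
Since $\varphi$ is strictly concave, the optimal numbers $s^*_{kl}=(1-C^*_{kl})/2$ are unique on the edges.

For $X\succeq0$, let $P_X$ be the spectral projection of $I+aX$ onto $(c,\infty)$.

**Proposition 1** (Two-label inequality). *There is an absolute constant $\kappa_0>0$ such that the following hold for $\epsilon\le1/200$, in every dimension.*

1. *For projections $P,Q$, we have $S(2P,2Q)=\tau\varphi\big((P-Q)^2\big)$.*
2. *Let $X,Y\succeq0$ with $\tau X=\tau Y=1$. Put $P=P_X$, $Q=P_Y$ and $\sigma=\|P-Q\|_2^2$. For every $s\in[100\epsilon,1]$,*
$$\Delta:=\varphi(s)+\varphi'(s)(\sigma-s)-S(X,Y)\ \ge\ \kappa_0\big\|(P-Q)^2-sI\big\|_2^2 .\tag{4}$$
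*If $\Delta=0$, then $X=2P$ and $Y=2Q$.*

*Proof.* See Appendix A. ∎

*Remark 1.* The projection $P_X$ depends on neither $Y$ nor $s$. One rounding of a class therefore serves every node holding it, so (4) can be summed over the network.

## IV. Global Representations for Three or More Labels per Node

Put $v_q=\log(1+a)-\frac1q\log(1+aq)$.

**Proposition 2** (Rigidity of one node). *Let $q\ge3$ and $\epsilon^2\le1/2$. Suppose node $i$ holds labels $1,\dots,q$ in equal amounts and $X$ is feasible. Then its deficit $\delta=v_q-\mathcal F_i(X)$ is nonnegative, and there is a partition $P_1,\dots,P_q$ with*
$$\|X_k/q-P_k\|_1\le C_q\,\delta^{1/4}\qquad(1\le k\le q).$$
*The constant $C_q$ depends only on $q$.*

*Proof.* See Appendix B. ∎

Each node thus wants its classes to split the feature space orthogonally, and consensus couples these splittings. We use the coupling to encode a coloring problem. For a graph $\mathcal G$ with edge set $E\neq\emptyset$, let
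$$\mu(\mathcal G)=\inf\ \frac1{|E|}\sum_{uv\in E}\sum_{j=1}^3\tau(Q_{u,j}Q_{v,j}).\tag{5}$$
The infimum is over all finite dimensions and all choices of a partition $(Q_{u,1},Q_{u,2},Q_{u,3})$ for each vertex $u$. Real and complex matrices give the same value, by identifying $\mathbb C^n$ with $\mathbb R^{2n}$. The noncommutative Max-3-Cut of $\mathcal G$ is $(1-\mu)|E|$.

**Fact** (Harris [11, Theorem 6.4]; see also [12]). *There is $\mu_0>0$ such that it is undecidable whether $\mu(\mathcal G)=0$ or $\mu(\mathcal G)>\mu_0$, given that one of the two holds.*

From $\mathcal G$ we build a $q$-label distribution $\mathcal D_q(\mathcal G)$. Its labels are $(u,j)$ and $(e,j)$, for vertices $u$, edges $e$ and $j\in\{1,2,3\}$, together with $q-3$ *common labels*. Each edge $e=uv$ contributes five nodes:

- two *vertex nodes*, holding $\{(u,1),(u,2),(u,3)\}$ and $\{(v,1),(v,2),(v,3)\}$;
- three *edge nodes*, holding $\{(u,j),(v,j),(e,j)\}$ for $j=1,2,3$.

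Every node also holds the common labels, and all nodes have equal weight.

## V. Theoretical Analysis

**Theorem 1** (Exact solution). *Consider any 2-label distribution, with $\epsilon\le1/200$.*

1. *$\Phi\le V\le\Phi+100\epsilon$.*
2. *Suppose $s^*_{kl}\ge100\epsilon$ on every edge. Then $V=\Phi$, and $V$ is attained in dimension $2^K$. In any dimension, $X$ attains $V$ if and only if $X_k=2P_k$, for projections $P_k$ of rank $d/2$ satisfying*
$$(P_k-P_l)^2=s^*_{kl}\,I\quad\text{on every edge.}\tag{6}$$
3. *Put $W_k=\sum_lw_{kl}$. The hypothesis of part 2 holds if $w_{kl}\ge202\,\epsilon\min(W_k,W_l)$ on every edge. In particular, it holds for each distribution once $\epsilon$ is small enough.*

*Proof.* See Appendix C. ∎

By (6), every unit feature of class $k$ has squared distance exactly $s^*_{kl}$ from the subspace of class $l$. The two subspaces are thus isoclinic, meaning that all their principal angles agree.

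The *uniform pair split* is the distribution in which all $\binom K2$ pairs have equal weight. For $n=(2j+1)2^{4p+r}$ with $0\le r\le3$, the Radon–Hurwitz number is $\varrho(n)=8p+2^r$.

**Corollary 1.** *For the uniform pair split with $K\ge3$ and $\epsilon\le1/200$, we have $s^*_{kl}=s^*:=\frac{K}{2(K-1)}$ and $V=\varphi(s^*)$. Moreover, $V_d=V$ if and only if $d$ is even and $K\le\varrho(d/2)+2$.*

*Proof.* The off-diagonal entries of a correlation matrix average at least $-1/(K-1)$. By Jensen's inequality the regular simplex solves (3). Since $s^*>1/2\ge100\epsilon$, Theorem 1(2) applies. Condition (6) now describes $K$ half-dimensional subspaces whose squared principal cosines all equal the Welch bound $\frac{K-2}{2(K-1)}$. These are the equi-isoclinic tight fusion frames, which exist exactly when $K\le\varrho(d/2)+2$ by [7], [8, Theorem 3.2]. ∎

**Theorem 2** (Embedding dimension). *Let $\epsilon\le1/200$.*

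1. *For every 2-label distribution and every $n\ge4$, $\ V_{2^n}\ge\Phi-\frac1{n-3}$.*
2. *For the uniform pair split with $K\ge1024\log(2d)$, $\ V_d\le\Phi-\frac{\kappa_0}{4096\log(2d)}$.*

*Proof.* See Appendix D. ∎

So the least dimension that comes within $\delta$ of $\Phi$ for all 2-label distributions is $2^{\Theta(1/\delta)}$. With one more label per node, no such bound exists.

**Theorem 3** (Undecidability). *For each $q\ge3$ there is $\delta_q>0$ with the following property. Fix any $\epsilon$ with $\epsilon^2\le1/2$. Given a $q$-label distribution that satisfies either $V=v_q$ or $V\le v_q-\delta_q$, it is undecidable which of the two holds.*

*Proof.* See Appendix E. ∎

**Corollary 2.** *Fix a rational $\epsilon^2\le1/2$.*

1. *For $q\ge3$, there is no computable function $d_0$ of the $q$-label distribution such that $\max_{d\le d_0}V_d\ge V-\delta_q/2$ always holds.*
2. *For each $\eta>0$ there is $\delta>0$ such that no algorithm approximates $V$ within $\delta$, even if every node holds every label and any two nodes' label proportions are within $\eta$ in total variation. The same is true for the clustered formulation of [1].*

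*Proof.* Each $V_d$ is the maximum of an explicit Lipschitz function on an explicit compact convex set, so it is computable to any accuracy. A computable $d_0$ would therefore decide the problem in Theorem 3.

For part 2, take $q\ge\max(3,3/\eta)$. The hard instances in Appendix E are the $\mathcal D_q(\mathcal G)$, whose nodes are within $3/q$ of each other in total variation. Replace $\pi_{i,k}$ by $(1-\zeta)\pi_{i,k}+\zeta/K$, for a rational $\zeta\in(0,1)$ with $\zeta\le\delta_q/(12a)$.

The map $T\mapsto\tau\log(I+aT)$ is $a$-Lipschitz in $\|\cdot\|_1$ on $T\succeq0$, and it takes values in $[0,a]$ when $\tau T=1$. Hence $\mathcal F$ changes by at most $3a\zeta\le\delta_q/4$ in every dimension, and $\delta=\delta_q/5$ works.

Finally, when every node holds every label, Algorithm 2 of [1] returns singleton clusters without replication. The clustered objective is then (1). ∎

*Remark 2.* The dichotomy holds at a common precision. Let $\epsilon\le\min(1/200,\delta_3/400)$. For two labels per node, solving (3) gives $V$ within $\delta_3/3$ in polynomial time. For three labels per node, no algorithm achieves this accuracy.

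## VI. Numerical Examples

The following values for the uniform pair split are exact consequences of Corollary 1.

| Number of classes $K$ | 3 | 4 | 10 | 20 | 100 |
|---|---|---|---|---|---|
| Squared distance $s^*$ to each other class | 3/4 | 2/3 | 5/9 | 10/19 | 50/99 |
| $V_d=V$ exactly when $d$ is a multiple of | 2 | 4 | 16 | $2^{10}$ | $2^{50}$ |

Take $K=10$ and $d=128$, the sizes used in [1], with $\epsilon\le1/200$. Every maximizer gives each class 64 dimensions, whereas ten orthogonal classes average at most 12.8. Each feature still lies in exactly one class subspace. In dimension 128, the value $V$ is attained exactly when $K\le14$.

## VII. Conclusion

With two labels per node and high precision, a convex program and a Clifford algebra describe the optimum of distributed MCR². With three, neither the optimal value nor a sufficient dimension can be computed.

These results concern global optima with free features, not training dynamics. Theorems 1 and 2 require equal amounts of the two labels and $\epsilon\le1/200$. This constant is not optimized, and it excludes the precisions used in the experiments of [1]. Theorem 3 includes those precisions, and it treats $K$ as part of the input. Unequal two-label proportions and moderate precision remain open.

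## Appendix

### A. Proof of Proposition 1

We rescale the matrix in the first term of $S$ so that it becomes a multiple of an orthogonal matrix at the claimed optimum, and then apply Jensen's inequality. The slack in that step pays for any deficiency in rank. All implied constants are absolute.

Put $D=s+b\le2$, $y_0=\sqrt b$ and $y_1=\sqrt{D/8}$. Since $\sqrt b\le1.42\,\epsilon$ and $D\ge100\epsilon$,
$$y_0\le D/70,\qquad y_0<y_1\le1/2.$$
Define $\xi_0,\xi_1$ by $\sinh2\xi_j=y_j$. Then $\tanh\xi_0=1/c$. We also use
$$\Gamma(z)=z-1-\log z\ \ge\ (\sqrt z-1)^2 .$$

**Step 1: Rescaling.** For $x\ge0$ set
$$\alpha=1+ax,\qquad \eta=\min(\alpha/c,\,c/\alpha),\qquad \xi=\min(\operatorname{artanh}\eta,\ \xi_1),\qquad y=\sinh2\xi .$$
Call $x$ *high* if $\alpha>c$, and *low* otherwise. Call it *regular* if $\eta\le\tanh\xi_1$. Define
$$(f(x),g(x))=\begin{cases}(\sinh\xi,\ \eta^{-1}\sinh\xi)&x\text{ low},\\ (\eta^{-1}\sinh\xi,\ \sinh\xi)&x\text{ high}.\end{cases}$$
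Then $f/g=\alpha/c$. Also $\eta^{-1}\sinh\xi\le\cosh\xi<2$, and the first inequality is an equality for regular $x$. The points $0$ (low) and $2$ (high) are regular, with $\xi=\xi_0$.

Let $M=f(X)g(Y)+g(X)f(Y)$. Since $g(X)(2I+aX+aY)g(Y)=cM$, taking determinants gives
$$S(X,Y)=\tfrac12\tau\log(M^TM)-\tfrac12\tau\log(2fg)(X)-\tfrac12\tau\log(2fg)(Y).\tag{7}$$
This identity does not use the trace constraints.

For projections $P,Q$, let $M_0$ be the matrix $M$ of the pair $(2P,2Q)$, and let $U=(2P-I)(2Q-I)$. Expanding gives $M_0=\frac12(e^{2\xi_0}I-e^{-2\xi_0}U)$. Since $U$ is orthogonal,
$$M_0^TM_0=bI+\tfrac14(2I-U-U^T)=bI+(P-Q)^2.\tag{8}$$
As $2fg=\sqrt b$ at $0$ and at $2$, equations (7) and (8) prove part 1.

**Step 2: Jensen's inequality.** Let $u,u'$ be unit eigenvectors of $X,Y$, with eigenvalues $x,x'$. Then
$$\langle u,Mu'\rangle=\langle u,u'\rangle\,\big(f(x)g(x')+g(x)f(x')\big).$$
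The second factor is at most $\sinh(\xi+\xi')$ if $x,x'$ are both low or both high, and at most $\cosh(\xi+\xi')$ otherwise. Convexity of $\sinh^2$ gives $\sinh^2(\xi+\xi')\le(y^2+y'^2)/2$.

Now sum over two eigenbases. The pairs with one high and one low eigenvalue have total weight $\frac1d\sum\langle u,u'\rangle^2=\sigma$. Therefore
$$\|M\|_2^2\le\sigma+\tfrac12\tau\,y^2(X)+\tfrac12\tau\,y^2(Y).$$

Put $G=\tau\Gamma(M^TM/D)\ge0$, so that
$$\tau\log(M^TM)=\log D+\frac{\|M\|_2^2-D}{D}-G .$$
Since $\varphi(s)=\frac12\log(D/b)$ and $\varphi'(s)=\frac1{2D}$, (7) yields
$$\Delta\ge\frac G2-\tau H(X)-\tau H(Y),\qquad H=\frac{y^2-b}{4D}-\frac12\log\frac{2fg}{y_0}.\tag{9}$$

**Step 3: A scalar bound.** Let $\hat x=2$ for high $x$ and $\hat x=0$ for low $x$. Put
$$\lambda=\frac sD\cdot\frac{1+a}{2(1+2a)},\qquad \Lambda(x)=\lambda(x-\hat x)-H(x).$$
Since $s/D\le1/(1+b)=a^2/(1+a)^2$, we have $0<\lambda<1/4$. We claim that
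$$\Lambda(x)\ge\tfrac5{16}(y-y_0)^2\ \text{ for regular }x,\qquad \Lambda(x)\ge\tfrac16\ \text{ otherwise.}\tag{10}$$

Suppose $x$ is not regular. Then $y=y_1$ and $2fg\ge2L^2$, where $L=\sinh\xi_1$. From $4L^2(1+L^2)=D/8\le1/4$ we get $L^2\le1/16$, and hence $2L^2\ge D/17$. So
$$H\le\tfrac1{32}+\tfrac12\log\tfrac{17}{70}<-\tfrac23 .$$
Since $\lambda(x-\hat x)\ge-\frac12$, the claim holds in this case.

Suppose $x$ is regular. Put $v=1/y=\frac12|\alpha/c-c/\alpha|$ and $v_0=1/y_0$. Both are at least $\sqrt{8/D}$. Now $2fg=y$, so $H=h(v)$ with
$$h(v)=\frac{v^{-2}-b}{4D}+\frac12\log\frac v{v_0}.$$
We have $h(v_0)=0$. On $[\sqrt{8/D},\infty)$ we have $h'(v)\ge\frac7{16v}$ and $h''(v)\le-\frac5{16v^2}$.

- If $x$ is low, then $v\le v_0$, so $\Lambda\ge-h(v)\ge\frac7{16}\log(v_0/v)\ge\frac5{16}\Gamma(v/v_0)$.
- On high $x$, the function $v(x)$ is concave, with $v(2)=v_0$ and $h'(v_0)v'(2)=\lambda$. So $\Lambda\ge h'(v_0)(v-v_0)-h(v)$. This is at least $\frac5{16}\Gamma(v/v_0)$, because $h(v)-\frac5{16}\log v$ is concave.

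Finally, $y,y_0\le1/2$ gives
$$\Gamma(v/v_0)=\Gamma(y_0/y)\ge\frac{(y-y_0)^2}{y(\sqrt y+\sqrt{y_0})^2}\ge(y-y_0)^2 .$$
This proves (10). In particular $\Lambda\ge0$, and $\Lambda$ vanishes only at $0$ and $2$.

The derivatives of $\sinh\xi$ and $\cosh\xi$ are at most that of $\sinh2\xi$, and $f,g$ are bounded. So (10) also gives
$$|f(x)-f(\hat x)|^2+|g(x)-g(\hat x)|^2=O(\Lambda(x)).\tag{11}$$

**Step 4: Ranks.** Put $\nu=1-\tau P-\tau Q$. Using $\tau X=\tau Y=1$, inequality (9) becomes
$$\Delta\ge G/2-2\lambda\nu+\tau\Lambda(X)+\tau\Lambda(Y).$$

Suppose $\nu>0$. The subspace $g(Y)^{-1}(\ker P\cap\ker Q)$ has dimension at least $\nu d$. Every $z$ in it satisfies $z\in\ker Q$ and $g(Y)z\in\ker P$. Since $f\le\sinh\xi_1$ at low points and $g\le\cosh\xi_1$ everywhere,
$$|Mz|\le2\sinh\xi_1\cosh\xi_1\,|z|=y_1|z| .$$
Thus at least $\nu d$ eigenvalues of $M^TM/D$ are at most $1/8$. As $\Gamma(1/8)>6/5$, we obtain $G\ge6\nu/5$, and so $2\lambda\nu\le5G/12$. The last inequality is trivial when $\nu\le0$. Therefore
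$$\Delta\ge G/12+\tau\Lambda(X)+\tau\Lambda(Y).\tag{12}$$

**Step 5: Stability.** By (12), $\Delta\ge0$, and $\Delta=0$ forces $X=2P$ and $Y=2Q$. By (11) and (12), $\|M-M_0\|_2^2=O(\Delta)$. The operator norms of $M$ and $M_0$ are bounded, so
$$\|M^TM-M_0^TM_0\|_2^2=O(\Delta).$$
The same norm bound and $\Gamma(z)\ge(\sqrt z-1)^2$ give $\|M^TM-DI\|_2^2=O(G)=O(\Delta)$. By (8), $M_0^TM_0-DI=(P-Q)^2-sI$, and (4) follows. ∎

### B. Proof of Proposition 2

We need a standard rounding statement (compare [11, Lemma 2.7]).

**Lemma 1.** *Let $E_1,\dots,E_n\succeq0$ have sum $I$. There is a partition with $\sum_j\|E_j-P_j\|_2^2\le8n^2\sum_{j\ne l}\tau(E_jE_l)$.*

*Proof.* Let $B=\sum_llE_l$. Round each eigenvalue of $B$ to a nearest integer in $\{1,\dots,n\}$, and let $P_j$ be the spectral projection for the value $j$. Then
$$I-P_j\preceq4(B-jI)^2\preceq4\sum_l(l-j)^2E_l .$$
The second step holds because the difference is $4\sum_l(B-lI)E_l(B-lI)\succeq0$. Now substitute this into $\sum_j\|E_j-P_j\|_2^2\le2\sum_j\tau(E_j(I-P_j))$. ∎

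Put $Y_k=X_k/q$ and $T=\sum_{k\le q}Y_k$. Define
$$\psi(t)=\log(1+at)-\tfrac1q\log(1+aqt),\qquad \ell(t)=\psi(1)+\psi'(1)(t-1)-\psi(t).$$
Since $\tau T=1$ and $\psi(1)=v_q$,
$$\delta=\tau\ell(T)+\frac1q\Big[\sum_k\tau\log(I+aX_k)-\tau\log\Big(I+a\sum_kX_k\Big)\Big].\tag{13}$$

*The first term.* With $\beta=\epsilon^2$, differentiation gives
$$\ell'(t)=(t-1)\cdot\frac{q-1}{(\beta+1)(\beta+q)}\cdot\frac{qt-\beta^2}{(\beta+t)(\beta+qt)}.$$
Both fractions are nondecreasing in $q$ and nonincreasing in $\beta$.

Let $\ell_0$ be $\ell$ for $(q,\beta)=(3,\frac12)$. It increases on $[0,\frac1{12}]$, decreases to $0$ on $[\frac1{12},1]$, and then increases with linear growth. Moreover $\ell_0''(1)>0$ and
$$\ell_0(0)=\log3-\tfrac13\log7-\tfrac8{21}>0 .$$
Hence $\ell_0(t)\ge\kappa(\sqrt t-1)^2$ for an absolute $\kappa>0$.

Integrate $\ell'$ from $1$ to $t$. Comparing first the second fraction and then the first gives $\ell\ge\ell_0$. Thus $\tau\ell(T)\ge\kappa\|T^{1/2}-I\|_2^2$.

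*The second term.* Let $r(x)=x/(1+x)$. For $A,B\succeq0$,
$$I+A+B=(I+A)\big(I-r(A)r(B)\big)(I+B),$$
and the eigenvalues of $r(A)r(B)$ lie in $[0,1)$. So
$$\tau\log(I+A)+\tau\log(I+B)-\tau\log(I+A+B)\ge\tau(r(A)r(B))\ge0 .$$
Add the matrices $aX_k$ one at a time, starting with any pair $k\ne l$. The bracket in (13) is then at least $\tau(r(aX_k)r(aX_l))\ge\tau(r(Y_k)r(Y_l))$.

We have shown that $\delta\ge0$ and
$$\|T^{1/2}-I\|_2^2\le\delta/\kappa,\qquad \tau(r(Y_k)r(Y_l))\le q\delta\quad(k\ne l).$$

*Rounding.* We may assume $\delta\le1$, since otherwise any partition works. Let $E_k=T^{-1/2}Y_kT^{-1/2}$ on the range of $T$, and $E_k=I/q$ on its kernel. Then $\sum_kE_k=I$ and $Y_k=T^{1/2}E_kT^{1/2}$. By Hölder's inequality,
$$\|Y_k-E_k\|_1\le2\|T^{1/2}-I\|_2=O(\sqrt\delta).$$
The resolvent identity gives $\|r(Y_k)-r(E_k)\|_1\le\|Y_k-E_k\|_1$. Also $E_k\preceq2r(E_k)$. Hence $\tau(E_kE_l)=O_q(\sqrt\delta)$ for $k\ne l$, and Lemma 1 finishes the proof. ∎

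### C. Proof of Theorem 1

*Lower bound.* We use Tsirelson's construction [9]. For $1\le j\le n$ let
$$\gamma_j=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(j-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(n-j)} .$$
These are traceless, symmetric, pairwise anticommuting involutions of size $2^n$. For unit vectors $u_k\in\mathbb R^n$, set $P_k=\frac12\big(I+\sum_j(u_k)_j\gamma_j\big)$. Each $P_k$ is a projection with $\tau P_k=\frac12$, and $(P_k-P_l)^2=\frac12(1-\langle u_k,u_l\rangle)I$. By Proposition 1(1),
$$V_{2^n}\ge\sum_{k<l}w_{kl}\,\varphi\Big(\frac{1-\langle u_k,u_l\rangle}2\Big).\tag{14}$$
Taking $n=K$ and vectors with Gram matrix $C^*$ gives $V_{2^K}\ge\Phi$.

*Part 1.* Let $X$ be feasible. Put $P_k=P_{X_k}$ and $J_k=2P_k-I$. Then $C_{kl}=\tau(J_kJ_l)$ is a correlation matrix, and
$$\sigma_{kl}:=\|P_k-P_l\|_2^2=(1-C_{kl})/2 .$$
Let $t=100\epsilon$. Applying (4) with $s=\max(\sigma_{kl},t)$ gives
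$$S(X_k,X_l)\le\varphi(\sigma_{kl}+t)\le\varphi\Big(\frac{\sigma_{kl}+t}{1+2t}\Big)+\tfrac12\log(1+2t).$$
The arguments of $\varphi$ on the right come from the correlation matrix $(C+2tI)/(1+2t)$. Summing gives $\mathcal F(X)\le\Phi+t$.

*Part 2.* Apply (4) on each edge with $s=s^*_{kl}$, and call the gap $\Delta_{kl}$. First-order optimality in (3) gives $\sum w_{kl}\varphi'(s^*_{kl})(\sigma_{kl}-s^*_{kl})\le0$. Hence
$$\Phi-\mathcal F(X)\ \ge\ \sum_{k<l}w_{kl}\Delta_{kl}\ \ge\ \kappa_0\sum_{k<l}w_{kl}\big\|(P_k-P_l)^2-s^*_{kl}I\big\|_2^2 .\tag{15}$$
So $V=\Phi$. If $\mathcal F(X)=\Phi$, every $\Delta_{kl}$ vanishes. This gives (6) and $X_k=2P_k$, and then $\tau X_k=1$ gives rank $d/2$. The converse follows from Proposition 1(1).

*Part 3.* Replacing row and column $k$ of $C^*$ by those of $I$ gives another correlation matrix. First-order optimality in this direction reads
$$\sum_lw_{kl}\,\frac{1/2-s^*_{kl}}{s^*_{kl}+b}\le0,\qquad\text{that is,}\qquad \Big(\frac12+b\Big)\sum_l\frac{w_{kl}}{s^*_{kl}+b}\le W_k .$$
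Thus $s^*_{kl}\ge w_{kl}/(2W_k)-b$, and the same holds with $W_l$. Since $b\le\epsilon$, the claim follows. ∎

### D. Proof of Theorem 2

*Part 1.* We project an optimal solution of (3) at random, a method used for linear objectives in [10], [17]. Let $u_k\in\mathbb R^K$ have Gram matrix $C^*$, and let $A$ be an $n\times K$ standard Gaussian matrix. Set $u_k'=Au_k/|Au_k|$.

Fix an edge. Put $\rho=\langle u_k,u_l\rangle$ and $s=(1-\rho)/2$, and define $\rho',s'$ in the same way from $u_k',u_l'$. If $\rho=\pm1$, then $s'=s$. So assume $|\rho|<1$.

The squared length of the component of $Au_l$ orthogonal to $Au_k$ has law $(1-\rho^2)\chi^2_{n-1}$, and $|Au_l|^2$ has law $\chi_n^2$. Their ratio is $1-\rho'^2=4s'(1-s')$. Hence
$$\mathbb E\log\frac{s'(1-s')}{s(1-s)}=\mathbb E\log\chi^2_{n-1}-\mathbb E\log\chi^2_n\ge-\log\frac{n-2}{n-3}.\tag{16}$$
The inequality is Jensen's, applied to $1+\chi_1^2/\chi_{n-1}^2$ with independent numerator and denominator.

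The Hermite expansion of the odd map $z\mapsto z/|z|$ gives $\mathbb E\rho'=\sum_{j\text{ odd}}\beta_j\rho^j$. Here $\beta_j\ge0$, $\sum_j\beta_j=1$, and for a standard Gaussian $z\in\mathbb R^n$,
$$\sum_jj\beta_j=\mathbb E\,\|\nabla(z/|z|)\|_F^2=(n-1)\,\mathbb E|z|^{-2}=\frac{n-1}{n-2}.$$
Since $1+\rho^j\le j(1+\rho)$ for odd $j$, we get $\mathbb E(1-s')\le\frac{n-1}{n-2}(1-s)$. With Jensen's inequality and (16), this gives
$$\mathbb E\log s'\ge\log s-\log\frac{n-1}{n-3}\ge\log s-\frac2{n-3}.$$
The function $z\mapsto\varphi(e^z)$ is convex, increasing and $\frac12$-Lipschitz. So $\mathbb E\varphi(s')\ge\varphi(s)-\frac1{n-3}$. Sum over the edges and apply (14).

*Part 2.* We need a dimension bound for approximately anticommuting involutions. Bounds of this kind appear in [10], and we prove the form used here.

**Lemma 2.** *Let $J,J'$ be independent and uniform on a finite list of symmetric $d\times d$ involutions. Then $\theta:=\mathbb E\|JJ'+J'J\|_2^2\ge1/(64\log2d)$.*

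*Proof.* Let $t$ be the least even integer greater than $16\log d$, so that $t\le16\log2d$. Suppose for contradiction that $t\theta\le1/4$.

Take independent copies $J_1,\dots,J_t$ of $J$. Give the $d\times d$ matrices the inner product $\tau(U^TU')$. The maps $R_i(U)=J_iUJ_i$ are symmetric involutions of this space. Let $\bar R=\mathbb ER_i$, so that $\theta=2\,\mathbb E\langle J,(I+\bar R)J\rangle$.

If $W$ is a product of $j$ independent copies, all independent of $J$, then
$$\mathbb E\|W^TJW-(-1)^jJ\|_2^2=2\,\mathbb E\langle J,(I-(-\bar R)^j)J\rangle\le j\theta,\tag{17}$$
because $1-x^j\le j(1-x)$ on $[-1,1]$.

Now let $W=J_1\cdots J_t$, a unit vector in this space. By (17), $\mathbb E\langle W,\bar RW\rangle\ge1-t\theta/2$. Writing $W=W'J_iW''$, we also have
$$\langle W,R_iW\rangle=\tau\big(J_i\,(W'^TJ_iW')\,J_i\,(W''J_iW''^T)\big).$$
Replacing the two inner brackets by $(-1)^{i-1}J_i$ and $(-1)^{t-i}J_i$ turns this into $-1$. By (17), the expected error is at most $\sqrt{(i-1)\theta}+\sqrt{(t-i)\theta}\le\sqrt{2t\theta}$. Hence $\mathbb E\langle W,(\bar R-R_i)W\rangle\ge1$ for each $i$.

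For fixed symmetric $n\times n$ matrices $B_i$ and independent uniform signs $\varsigma_i$, we have $\mathbb E\lambda_{\max}(\sum\varsigma_iB_i)\le(2\|\sum B_i^2\|_{\rm op}\log n)^{1/2}$ [18, Theorem 4.6.1]. By symmetrization, with $n=d^2$,
$$t\le\mathbb E\lambda_{\max}\Big(\sum_i(\bar R-R_i)\Big)\le2\,\mathbb E\lambda_{\max}\Big(\sum_i\varsigma_iR_i\Big)\le4\sqrt{t\log d}.$$
This contradicts $t>16\log d$. ∎

Let $X$ attain $V_d$ for the uniform pair split, and apply Lemma 2 to the list $J_k=2P_k-I$, where $P_k=P_{X_k}$. For $k\ne l$,
$$J_kJ_l+J_lJ_k=-\frac2{K-1}I-4\big((P_k-P_l)^2-s^*I\big).$$
The pairs with $k=l$ contribute $4/K$ to $\theta$. By (15),
$$\frac1{64\log2d}\le\theta\le\frac4K+\frac8{(K-1)^2}+\frac{32}{\kappa_0}(\Phi-V_d).$$
The first two terms on the right total at most $8/K\le1/(128\log2d)$, which proves part 2. ∎

### E. Proof of Theorem 3

We show that $\mathcal D_q(\mathcal G)$ has $V=v_q$ if $\mu(\mathcal G)=0$, and $V\le v_q-\delta_q$ if $\mu(\mathcal G)>\mu_0$. The theorem then follows from the Fact in Section IV. By Proposition 2, $V\le v_q$ always holds.

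*Completeness.* Suppose $\mu(\mathcal G)=0$, and let $\eta>0$. Take real partitions with value at most $\eta$ in (5). Replace them by the direct sum of their three cyclic color shifts. The value is unchanged, and every $Q_{u,j}$ now has the same rank $r$ in $\mathbb R^{3r}$.

For $e=uv$, choose a rank-$r$ projection $Q_{e,j}$ in $\mathbb R^{3r}$ orthogonal to both $Q_{u,j}$ and $Q_{v,j}$. Embed $\mathbb R^{3r}$ in $\mathbb R^{qr}$, and give the common labels the remaining $q-3$ coordinate blocks of size $r$. For each label, let $X$ be $q$ times its projection. This is feasible.

At each node, let $T$ be the sum of its $q$ projections. Then
$$\mathcal F_i=\tau\log(I+aT)-\tfrac1q\log(1+aq)\ge v_q-a\|T-I\|_2 .$$
At vertex nodes $T=I$. At edge nodes $\|T-I\|_2^2=2\tau(Q_{u,j}Q_{v,j})$. Averaging gives $\mathcal F\ge v_q-a\sqrt{2\eta}$, so $V=v_q$.

*Soundness.* Suppose $\mathcal F(X)\ge v_q-\delta$ with $\delta$ small. Below, $o(1)$ is bounded by a function of $\delta$ and $q$ alone that tends to $0$ with $\delta$. We write $U\approx U'$ for $\|U-U'\|_1=o(1)$.

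Call an edge *good* if its five nodes all have deficit at most $\sqrt\delta$. Deficits are nonnegative, so by Markov's inequality all but a fraction $5\sqrt\delta$ of the edges are good.

Let $u$ be an endpoint of a good edge. Proposition 2 at its vertex node gives mutually orthogonal projections $P_{u,j}\approx X_{(u,j)}/q$ with
$$\Pi_u:=\sum_{j=1}^3P_{u,j}\approx I-\frac1q\sum_{k\text{ common}}X_k .$$
The right side does not depend on $u$. Fix one of these projections and call it $\Pi$. Then $\Pi_u\approx\Pi$ for all such $u$, and $\tau\Pi=3/q+o(1)$.

Set $E_{u,j}=\Pi P_{u,j}\Pi$ for $j=1,2$, and $E_{u,3}=\Pi(I-P_{u,1}-P_{u,2})\Pi$. These matrices are positive semidefinite, sum to $\Pi$, and satisfy $E_{u,j}\approx P_{u,j}$. In particular $\tau(E_{u,j}E_{u,l})=o(1)$ for $j\ne l$. Lemma 1 on the range of $\Pi$ gives projections $Q_{u,j}$ with sum $\Pi$ and
$$Q_{u,j}\approx X_{(u,j)}/q .$$
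Give all remaining vertices arbitrary partitions of the range of $\Pi$.

For a good edge $uv$, Proposition 2 at its $j$-th edge node shows that $X_{(u,j)}/q$ and $X_{(v,j)}/q$ are within $o(1)$ of two mutually orthogonal projections. Hence $\tau(Q_{u,j}Q_{v,j})=o(1)$. Renormalizing the trace on the range of $\Pi$ costs a factor $q/3+o(1)$. Every other edge contributes at most $1$ to the sum in (5). Therefore
$$\mu(\mathcal G)\le5\sqrt\delta+o(1).$$
Choose $\delta_q$ so that the right side is less than $\mu_0$ at $\delta=\delta_q$. This choice is independent of $\mathcal G$, $d$ and $\epsilon$. Then $\mu(\mathcal G)>\mu_0$ implies $V\le v_q-\delta_q$. ∎
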